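\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption}{Assumption (subexponential LWE)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\regret}{\mathrm{Regret}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Aggregate Bandit Feedback Against an Opponent with Memory}
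\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Aggregate Bandit Feedback (ABF), an agent is told only the total reward of each episode. In linear MDPs this still allows $\sqrt K$ regret in polynomial time. We ask whether the same holds when an opponent takes some of the actions and the agent only wants to secure the minimax value, a task that is easy with per-step rewards. The answer is governed by the number $N$ of memory states that the opponent uses within an episode. For linear Markov games we give a polynomial-time algorithm with regret $\tilde O(d^2H^{13/4}N^{3/4}\sqrt K)$. It knows neither $N$ nor the opponent, and it is built on an ensemble of Q-functions indexed by past trajectory prefixes. The dependence on $N$ is purely computational. Unbounded computation removes it, but a polynomial-time algorithm cannot reduce it to $\mathrm{polylog}\,N$ unless $\mathrm{NP}=\mathrm{RP}$, or to $N^{o(1)}$ unless circuit satisfiability has subexponential algorithms. Under subexponential LWE, the problem is hard even against an opponent that draws all its actions in advance.
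\end{abstract}

\section{Introduction}

In Reinforcement Learning (RL) with Aggregate Bandit Feedback (ABF; \citealp{efroni}), the agent sees its trajectory and the sum of its rewards, and must work out which decisions deserve the credit. Its uncertainty about this sum depends on the entire trajectory, so the natural exploration bonus does not fit into dynamic programming. \citet{cassel} avoid this bonus in linear MDPs. Their algorithm RE-LSVI plans against a few Gaussian perturbations of the estimated reward and follows the best plan. It runs in polynomial time and has regret $\tilde O(d^{5/2}H^{7/2}\sqrt K)$, where $d$ is the dimension, $H$ the horizon and $K$ the number of episodes.

Games are a familiar source of such feedback: the players see all the moves and then a final score. With per-step rewards an opponent causes little difficulty, and optimistic value iteration secures the minimax value of a linear Markov game in polynomial time \citep{xie20}. The randomized ensemble, however, has no evident counterpart. It is optimistic because one perturbation is favorable in one fixed direction, the expected feature vector of the optimal policy. In a game the opponent chooses that direction. This leads to our question:
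\begin{center}
\emph{Can an efficient agent secure the value of a game from final scores alone?}
\end{center}

We show that this depends on the opponent's memory. In an MDP, two ways of reaching a state can be compared by continuing both in the same way. An opponent that remembers how the state was reached can spoil the comparison, by choosing a continuation whose unknown reward cancels that of the prefix. Let $N$ be the number of hidden memory states of the opponent.

Our first result is an algorithm, Prefix Ensemble Least Squares Value Iteration (PE-LSVI), with regret $\tilde O(d^2H^{13/4}N^{3/4}\sqrt K)$ in linear Markov games with unknown transitions (Theorem~\ref{thm:upper}). It runs in polynomial time and is not given $N$. It makes no attempt to learn the opponent, and it succeeds in cases where learning a best response takes exponentially many episodes. Linear MDPs are the case $N=1$, where the bound improves on that of RE-LSVI in both $d$ and $H$.

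Our second result is that efficient agents must pay a power of $N$, although inefficient ones pay nothing (Proposition~\ref{prop:stat}). With one state and two actions per player, an efficient agent whose regret is sublinear in $K$ and scales as $N^{o(1)}$ would solve circuit satisfiability in subexponential time (Theorem~\ref{thm:sat}). Under a subexponential form of the Learning With Errors (LWE) assumption, an opponent with a large memory need not even look at the agent (Theorem~\ref{thm:lwe}). Thus aggregate feedback and an opponent are each tractable alone, and intractable together.

The main technical idea is to index the ensemble by \emph{pasts}. We store a few trajectory prefixes, keep a Q-function for each, and extend to other prefixes using the norm of the reward confidence ellipsoid. A full cover in this norm would be exponentially large. To avoid it, an agent that meets an unfamiliar prefix occasionally finishes the episode as though it had played a stored one. If the opponent cannot tell the two apart, these episodes pull them together in the norm. A pigeonhole argument then shows that $O(dN)$ prefixes per step and accuracy level suffice.

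\paragraph{Related Work.}
Tabular ABF has been studied with stochastic rewards \citep{efroni,zhang} and adversarial ones \citep{cohen,lancewicki}. For linear MDPs with unknown transitions, \citet{fliu} study feedback on segments of a trajectory, with a $d^{5/2}$ dependence as in \citet{cassel}. \citet{hliu} obtain $\tilde O(d^5H^{9/2}\sqrt K)$ efficiently for adversarial losses. Their adversary fixes the losses in advance and does not affect the transitions, whereas an opponent affects both during the episode. \citet{chen} give statistical guarantees under general function approximation. All these works have a single decision maker, and we know of no earlier guarantee for ABF against an opponent.

With per-step rewards, the minimax value can be secured efficiently against arbitrary opponents \citep{rmax,wei,xie20}. In tabular games this is possible even when the opponent's actions are hidden \citep{tian}; see \citet{jliu} for $\sqrt K$ regret in that setting. \citet{ablin} dispense with payoff observations in symmetric games. The known hardness results concern the stronger benchmark of the best policy in hindsight \citep{bai,qliu}. In particular, \citet{qliu} show that this benchmark needs exponentially many episodes against a hidden mixture of a few Markov policies, which is an opponent with small $N$.

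Several of our ingredients have precedents. Optimism by Lipschitz extension is standard in metric state spaces \citep{pazis}. The conditional independence of prefix and suffix drives the analyses of \citet{jia} and \citet{lancewicki}. Our switching probabilities resemble inverse gap weighting \citep{abe}, and our pigeonhole step uses the coverability of low-rank transitions \citep{xie23}. We take the estimators, loose truncation and epoch schedule from \citet{cassel}. Our cryptographic reduction uses the encryption scheme of \citet{regev} and splits ciphertexts into blocks, a device that \citet{vardi} uses to prove hardness of learning juntas.

\section{Problem Setup}

\paragraph{Linear Markov Game.}
There are finite sets $\X$ of states, $\A$ of agent actions and $\B$ of opponent actions. Each episode starts at $x_1$. At step $h\in[H]$ the players simultaneously choose $a_h$ and $b_h$. The agent's mean reward is $r_h(x_h,a_h,b_h)\in[0,1]$, and $x_{h+1}\sim P_h(\cdot\mid x_h,a_h,b_h)$. For a known map $\phi:\X\times\A\times\B\to\R^d$ and unknown $\theta_h,\psi_h$,
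\[
r_h(x,a,b)=\phi(x,a,b)^\top\theta_h,\qquad P_h(x'\mid x,a,b)=\phi(x,a,b)^\top\psi_h(x').
\]
We assume $\norm{\phi}\le1$, $\norm{\theta_h}\le\sqrt d$ and $\norm{\sum_x|\psi_h(x)|}\le\sqrt d$, and write $\theta=(\theta_1,\dots,\theta_H)\in\R^{dH}$. Tabular games are the case of one-hot features, with $d=|\X||\A||\B|$.

\paragraph{Value.}
For a matrix $Q\in\R^{\A\times\B}$ let $\val Q=\max_{p\in\Delta(\A)}\min_b\sum_ap(a)Q(a,b)$. A maximizer $p$ is a \emph{maximin strategy}; ties are broken by a fixed rule. The minimax value is defined by $V^\star_{H+1}=0$, $Q^\star_h=r_h+P_hV^\star_{h+1}$ and $V^\star_h(x)=\val Q^\star_h(x,\cdot,\cdot)$.

\paragraph{Aggregate Feedback and Regret.}
The agent observes states and both players' actions as they occur. After episode $k$ it observes $v^k\in[0,H]$, whose conditional mean given the past and the entire trajectory is $\sum_hr_h(x_h^k,a_h^k,b_h^k)$. For $K\ge2$ episodes,
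\[
\regret=\E\sum_{k\in[K]}\big(V_1^\star(x_1)-v^k\big).
\]
An algorithm is \emph{efficient} if its total running time is polynomial in $d,H,|\A|,|\B|$ and $K$. As usual, we ignore rounding errors in our upper bounds.

\paragraph{Opponents.}
An \emph{arbitrary} opponent chooses $b_h^k$ as any randomized function of the history. An \emph{$N$-state} opponent has a hidden memory $m_h\in[N]$ and fixed unknown kernels
\[
b_h\sim\nu_h(\cdot\mid x_h,m_h),\qquad m_{h+1}\sim\mu_h(\cdot\mid x_h,m_h,a_h,b_h).
\]
It chooses the initial memory $m_1^k$ of each episode adversarially, based on all earlier episodes. For example, it may switch at will between episodes among $N$ unknown Markov policies. An opponent that reacts to the last $w$ joint actions has $N=(|\A||\B|)^w$.

\section{Algorithms and Main Results}

\paragraph{Notation.}
Let $\phi_h^k=\phi(x_h^k,a_h^k,b_h^k)$. For $u\in\R^d$, the vector $[u]_h\in\R^{dH}$ has $u$ in block $h$ and zeros elsewhere. The \emph{prefix} of episode $k$ at step $h$ is $s_h^k=\sum_{t\le h}[\phi_t^k]_t$. It lies in the set $\cS_h$ of vectors whose first $h$ blocks have norm at most $1$ and whose other blocks vanish. We write $\psi_hV=\sum_x\psi_h(x)V(x)$, and $\clip_R$ for the projection onto $[-R,R]$. We drop the index $k$ when it is clear.

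\subsection{Prefix Ensemble Least Squares Value Iteration (PE-LSVI)}

The algorithm consists of \emph{runs} with guesses $\hat N=1,2,4,\dots$ for $N$. Each run starts with no data, and we number episodes from the start of the run. Its parameters are
\begin{gather*}
M=d\hat N,\qquad \Gamma=4dH\log(K+1),\qquad \kappa=\sqrt{6HM},\qquad \rho=\sqrt{\kappa M\Gamma/K},\\
\beta=4H\sqrt{dH\log(2K)},\qquad \beta_p=C\beta d\sqrt{\hat N}\log^{3/2}(2dHK),
\end{gather*}
where $C$ is a large universal constant. Let $L\ge0$ be the least integer with $\rho\kappa^L\ge1$. \emph{Level} $\ell\in\{0,\dots,L\}$ has radius $\rho_\ell=\min\{1,\rho\kappa^{L-\ell}\}$. Thus $\rho_0=1$, $\rho_L\le\rho$ and $L=O(\log K)$.

\paragraph{Estimates.}
Let $\Lambda^k=4HI+\sum_{\tau<k}s_H^\tau(s_H^\tau)^\top$ and $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$. A new epoch begins whenever one of these determinants has doubled. Throughout epoch $e$, whose first episode is $k_e$, we use
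\begin{gather*}
\hat\theta=(\Lambda^{k_e})^{-1}\sum_{\tau<k_e}s_H^\tau v^\tau,\qquad
\hat\psi_hV=(\Lambda_h^{k_e})^{-1}\sum_{\tau<k_e}\phi_h^\tau V(x_{h+1}^\tau),\\
\norm{s}_e=\norm{s}_{(\Lambda^{k_e})^{-1}},\qquad
\omega_h(\phi)=\beta_p\norm{\phi}_{(\Lambda_h^{k_e})^{-1}}.
\end{gather*}
Here $\norm{s}_\Lambda^2=s^\top\Lambda s$. Distances are measured in $\norm{\cdot}_e$, and the distance to the empty set is infinite. Every $s\in\cS_h$ has $\norm{s}_e\le1/2$.

\paragraph{The ensemble.}
For each step $h$ and level $\ell$ we keep a \emph{cache} $\cC_h^\ell\subset\cS_h$ of at most $2M$ prefixes. At all times $\cC_h^0=\{0\}$, and $\cC_H^\ell$ is empty for $\ell\ge1$. Write $\cC_h^{\le\ell}=\bigcup_{i\le\ell}\cC_h^i$.

Our value functions take a prefix $\sigma$ as an extra argument. The terminal value is the trajectory-level bonus $V^\ell_{H+1}(x,\sigma)=\beta\norm{\sigma}_e$. For $h=H,\dots,1$, with $\sigma\in\cS_{h-1}$ and $\phi=\phi(x,a,b)$, define
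\begin{equation}\label{eq:backup}
\begin{aligned}
w_h^{\ell,c}&=\hat\psi_hV_{h+1}^\ell(\cdot,c)\qquad\text{for }c\in\cC_h^{\le\ell},\\
Q_h^\ell(x,\sigma,a,b)&=\phi^\top\hat\theta_h+\omega_h(\phi)
+\min_{i\le\ell,\ c\in\cC_h^{\le i}}\Big\{\phi^\top w_h^{i,c}+\beta\norm{\sigma+[\phi]_h-c}_e\Big\},\\
V_h^\ell(x,\sigma)&=\clip_{2\beta}\big[\val Q_h^\ell(x,\sigma,\cdot,\cdot)\big].
\end{aligned}
\end{equation}
Three properties are immediate. The function $V_h^\ell(x,\cdot)$ is $\beta$-Lipschitz. It is non-increasing in $\ell$. Within an epoch, $Q^\ell=(Q_h^\ell)_h$ depends only on the caches of levels at most $\ell$.

The agent starts each episode at the finest level, with $\sigma$ equal to the true prefix. When the true prefix is far from a cache, the agent \emph{inserts} it. With small probability it also \emph{switches}: it replaces $\sigma$ by a cached prefix and moves to a coarser level. Algorithm~\ref{alg} gives the details.

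\begin{algorithm}[t]
\caption{PE-LSVI: one run with guess $\hat N$ (the first run has $\hat N=1$)}\label{alg}
\begin{algorithmic}[1]
\State $Z\gets0$.
\For{episode $k=1,2,\dots$ (until $K$ episodes have been played over all runs)}
  \If{$k=1$, or $\det\Lambda^k\ge2\det\Lambda^{k_e}$, or $\det\Lambda_h^k\ge2\det\Lambda_h^{k_e}$ for some $h$}
    \State Start a new epoch $e$ with $k_e\gets k$, and empty all caches of levels $\ell\ge1$.
  \EndIf
  \State Compute the vectors $w_h^{\ell,c}$ in \eqref{eq:backup}. The functions $Q_h^\ell$ stay fixed during the episode.
  \State $\ell\gets L$ and $\sigma\gets0$.
  \For{$h=1,\dots,H$}
    \State Draw $a_h$ from the maximin strategy of $Q_h^\ell(x_h,\sigma,\cdot,\cdot)$ and observe $b_h$.
    \State $\sigma\gets\sigma+[\phi_h]_h$, and draw $\xi_h\sim\mathrm{Bernoulli}(1/H)$.
    \If{$h<H$ and $\dist(s_h,\cC_h^j)>\rho_j$ for some $1\le j\le\ell$}
      \State Take the smallest such $j$. If $|\cC_h^j|=2M$, empty $\cC_h^j$.
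      \State Add $s_h$ to $\cC_h^j$ and set $Z\gets Z+\rho_{j-1}$. \Comment{insertion}
      \If{$\xi_h=1$}
        \State Draw $c$ uniformly from $\cC_h^j$.
        \State With probability $\min\{1,\rho_j/\norm{s_h-c}_e\}$, set $(\ell,\sigma)\gets(j-1,c)$. \Comment{switch}
      \EndIf
    \EndIf
  \EndFor
  \State Observe $v^k$. If $Z>800KH\rho$, end the run and start one with guess $2\hat N$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
PE-LSVI is efficient. For every linear Markov game, every $N$ and every $N$-state opponent,
\[
\regret=O\Big(\big(d^2H^{5/2}N^{1/2}+d^{7/4}H^{13/4}N^{3/4}\big)\sqrt K\,\log^{5/2}(2dHK)\Big).
\]
\end{theorem}

\paragraph{Discussion.}
The values in \eqref{eq:backup} are optimistic for any caches and any opponent. The cost of this optimism is the distance from the realized prefixes to the caches. The usual potential argument controls only $\norm{s_H^k}_e$, which can be small while the prefixes are scattered, because each suffix may cancel its own prefix. The agent itself can cause such cancellation, since its actions depend on $\sigma$. A switch rules this out by giving two prefixes the same continuation. Any remaining cancellation has to pass through the state or the opponent's memory.

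Switching to a prefix at distance $\delta$ costs regret proportional to $\delta$ and yields information proportional to $\delta^2$. This is why its probability scales as $1/\delta$. The levels are needed because two episodes have the same continuation only if the Q-functions did not change between them. Level $j-1$ changes much less often than level $j$, and is only a factor $\kappa$ less accurate.

\subsection{The Computational Price of Memory}

Without a limit on computation, the opponent's memory is irrelevant.

\begin{proposition}\label{prop:stat}
There is an inefficient algorithm with $\regret=\tilde O(d^2H^{5/2}\sqrt K)$ in every linear Markov game, against an arbitrary opponent.
\end{proposition}

Efficient algorithms cannot match this. In both lower bounds the transitions are deterministic and known, the feedback is noiseless, and the agent may be given $N$.

\begin{theorem}\label{thm:sat}
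Fix $\gamma>0$. Consider games with one state and two actions per player, played against deterministic $N$-state opponents.
\begin{enumerate}
\item[(a)] If an efficient algorithm guarantees $\regret\le\poly(H,\log N)K^{1-\gamma}$, then $\mathrm{NP}=\mathrm{RP}$.
\item[(b)] If an efficient algorithm guarantees $\regret\le\poly(H)N^{o(1)}K^{1-\gamma}$, then satisfiability of Boolean circuits with $n$ inputs and size $S$ can be decided in randomized time $2^{o(n)}\poly(S)$.
\end{enumerate}
\end{theorem}

The opponent in Theorem~\ref{thm:sat} remembers the agent's actions. It can also use its memory only to correlate its own. Call an opponent \emph{blind} if it draws $(b_1,\dots,b_H)$ before each episode, independently from one fixed distribution.

For a security parameter $n$, let $q\in[n^3,2n^3]$ be prime and $J=2(n+1)\lceil\log_2q\rceil$. An \emph{LWE matrix} $A\in\Zq^{(n+1)\times J}$ has columns $A_j=(u_j,\langle u_j,\mathbf s\rangle+e_j)$. Here $\mathbf s,u_1,\dots,u_J\in\Zq^n$ are uniform, each $e_j$ is a rounded $\mathcal N(0,n^2)$ variable, and all are independent \citep{regev}.

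\begin{assumption}
No randomized algorithm with running time $2^{O(\sqrt n\log n)}$ distinguishes LWE matrices from uniform matrices with constant advantage for all large $n$.
\end{assumption}

\begin{theorem}\label{thm:lwe}
Under subexponential LWE, for every $\gamma>0$, no efficient algorithm guarantees $\regret\le\poly(d,H)K^{1-\gamma}$ in tabular games against blind opponents.
\end{theorem}

\paragraph{Discussion.}
The obstacle to extending RE-LSVI is therefore not specific to Gaussian noise. Against general opponents, no efficient method can replace the trajectory-level bonus. Theorems~\ref{thm:upper} and~\ref{thm:sat}(b) show that the price of efficiency is $N^{\Theta(1)}$, provided that circuit satisfiability requires exponential time. We do not determine the exponent, and we do not claim that our powers of $d$ and $H$ are optimal.

\section{Analysis}

This section contains the counting argument behind Theorem~\ref{thm:upper} and both reductions. Appendix~\ref{app:upper} completes the upper bounds, and Appendix~\ref{app:tools} states the standard results we use.

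\subsection{Analysis of PE-LSVI}\label{sec:count}

\paragraph{Overview.}
Fix a run, and let $Z^k$ be the increase of $Z$ in episode $k$. Lemma~\ref{lem:episode} shows that on a good event, against any opponent, the expected regret of episode $k$ is at most the expectation of
\[
4\beta\norm{s_H^k}_e+2\sum_h\omega_h(\phi_h^k)+2\beta H\rho+9\beta Z^k.
\]
The first two terms are handled by the standard potential bounds (Lemma~\ref{lem:potential}):
\begin{equation}\label{eq:potential}
\sum_k\norm{s_H^k}_e^2\le\Gamma,\qquad
\sum_{k,h}\norm{\phi_h^k}^2_{(\Lambda_h^{k_e})^{-1}}\le\Gamma,\qquad
\#\{\text{epochs}\}\le\Gamma,
\end{equation}
where $e$ is the epoch of episode $k$. What remains is to bound $Z$. This is the only step that uses the opponent's memory. For the rest of this subsection the opponent has $N\le\hat N$ states.

\paragraph{Comparing prefixes.}
For $h<H$, let $\mathcal F_h^k$ be the history up to and including $a_h^k$, $b_h^k$ and the hidden memory $m_{h+1}^k$. It does not include $\xi_h^k$ or $x_{h+1}^k$. Let $\chi_h^k$ be the indicator that $\xi_h^k=1$ and $\xi_t^k=0$ for all $h<t<H$. Define
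\[
I_h^k=\E\big[\chi_h^k\norm{s_H^k}_e^2\bigm|\mathcal F_h^k\big].
\]
In each episode at most one $\chi_h^k$ is nonzero, so \eqref{eq:potential} gives
\begin{equation}\label{eq:budget}
\E\sum_k\sum_{h<H}I_h^k\le\Gamma.
\end{equation}
We show that most insertions use up part of this budget. Fix $h<H$ and $j\ge1$. A \emph{block} is a sequence of consecutive insertions into $\cC_h^j$ such that the cache is not emptied between them and $Q^{j-1}$ is the same in all of their episodes. In particular, a block lies within one epoch. We identify a block with its set of episodes.

\begin{lemma}\label{lem:block}
Every block $T$ satisfies
\[
\sum_{k\in T}I_h^k\ge\frac{\rho_j^2}{24HM}\big(|T|-M\big).
\]
\end{lemma}

\begin{proof}
For $k\in T$ write $s^k=s_h^k$, $m^k=m_{h+1}^k$ and $P^k=P_h(\cdot\mid x_h^k,a_h^k,b_h^k)$.

Consider play from step $h+1$, starting in state $x$ with opponent memory $m$, in which the agent starts from $(\ell,\sigma)=(j-1,c)$ and never switches. Let $u(x,m,c)$ be the expectation of the resulting suffix $\sum_{t>h}[\phi_t]_t$. Since $Q^{j-1}$ and the opponent's kernels are fixed, the function $u$ is the same for all $k\in T$.

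Let $k'\le k$ be in $T$. After the insertion in episode $k$, the cache contains $s^{k'}$ and has at most $2M$ elements. Also $\frac1H(1-\frac1H)^{H-1}\ge\frac1{3H}$. Hence, given $\mathcal F_h^k$, the event that $\chi_h^k=1$ and the agent switches to $s^{k'}$ has probability at least
\[
p(k,k')=\frac1{6HM}\min\Big\{1,\frac{\rho_j}{\norm{s^k-s^{k'}}_e}\Big\}.
\]
These events are disjoint for different $k'$. They depend only on the agent's switching coins, which are independent of the other randomness in the episode. By Jensen's inequality,
\[
I_h^k\ge\sum_xP^k(x)f^k(x),\qquad
f^k(x)=\sum_{k'\in T,\ k'\le k}p(k,k')\,\norm{s^k+u(x,m^k,s^{k'})}_e^2.
\]

Let $\epsilon=\rho_j^2/(24HM)$. Fix $x$, and take $k'<k$ in $T$ with $m^{k'}=m^k$. The insertion rule gives $\delta:=\norm{s^k-s^{k'}}_e>\rho_j$. Put $u=u(x,m^k,s^{k'})$. At least one of $s^{k'}+u$ and $s^k+u$ has norm at least $\delta/2$. Accordingly,
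\[
f^{k'}(x)\ge\frac1{6HM}\cdot\frac{\delta^2}4\ge\epsilon
\qquad\text{or}\qquad
f^k(x)\ge\frac1{6HM}\cdot\frac{\rho_j}\delta\cdot\frac{\delta^2}4\ge\epsilon.
\]
So for each state $x$ and memory value $m$, at most one $k\in T$ with $m^k=m$ has $f^k(x)<\epsilon$. Therefore
\[
\sum_{k\in T}I_h^k\ge\epsilon\sum_x\Big(\sum_{k\in T}P^k(x)-N\max_{k\in T}P^k(x)\Big)
=\epsilon\Big(|T|-N\sum_x\max_{k\in T}P^k(x)\Big).
\]

By Lemma~\ref{lem:spanner}, there is a set $T_0\subseteq T$ of size at most $d$ such that every $\phi_h^k$, $k\in T$, is a combination of $\{\phi_h^i\}_{i\in T_0}$ with coefficients in $[-1,1]$. Transitions are linear in the features and nonnegative, so $P^k\le\sum_{i\in T_0}P^i$ pointwise. Thus $\sum_x\max_kP^k(x)\le d$, and the claim follows from $Nd\le M$.
\end{proof}

\paragraph{Counting insertions.}
A change at a coarse level cuts the blocks of all finer levels. The ratio $\kappa$ is chosen so that this effect does not accumulate.

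\begin{lemma}\label{lem:count}
If the opponent has $N\le\hat N$ states, then $\E Z\le200KH\rho$ at the end of the run.
\end{lemma}

\begin{proof}
If $L=0$ then $Z=0$, so assume $L\ge1$. Let $n_{j,h}$ be the number of insertions into $\cC_h^j$. Put $n_j=\sum_hn_{j,h}$ and $n_{<j}=\sum_{1\le i<j}n_i$.

Split the insertions into $\cC_h^j$ into blocks. Start a new block at an insertion if it is the first into this cache in its epoch, if it finds the cache full, or if $Q^{j-1}$ has changed since the previous insertion within the same epoch. The last case requires an insertion at a level below $j$. Hence there are at most $\Gamma+n_{j,h}/(2M)+n_{<j}$ blocks. Summing Lemma~\ref{lem:block} over them,
\[
\sum_kI_h^k\ge\frac{\rho_j^2}{24HM}\Big(\frac{n_{j,h}}2-M(\Gamma+n_{<j})\Big).
\]
Sum over $h$, take expectations, and use \eqref{eq:budget} and $\rho_j\le1$:
\[
\E n_j\le\frac{48HM\Gamma}{\rho_j^2}+2HM\Gamma+2HM\,\E n_{<j}
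\le\frac{50HM\Gamma}{\rho_j^2}+2HM\,\E n_{<j}.
\]
Let $y_j=\rho_j^2\,\E[n_j+n_{<j}]$ and $y_0=0$. We have $n_{<1}=0$, and $\rho_{j-1}^2=6HM\rho_j^2$ for $j\ge2$. Since $2HM+1\le3HM$, it follows that $y_j\le50HM\Gamma+y_{j-1}/2$. Hence $y_j\le100HM\Gamma$ for all $j$. Finally, $\kappa\ge2$ gives
\[
\E Z=\sum_{j=1}^L\rho_{j-1}\E n_j\le100\kappa HM\Gamma\sum_{j=1}^L\frac1{\rho_j}
\le\frac{200\kappa HM\Gamma}\rho=200KH\rho.\qedhere
\]
\end{proof}

\subsection{Analysis of the Lower Bounds}

In both reductions the individual rewards depend on a secret, and a Markov policy that knows the secret guarantees a high value. The opponent plays so that all terms involving the secret cancel in the total. The feedback can then be simulated without the secret.

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
Take a circuit of fan-in two with wires $1,\dots,S$ in topological order. The first $n$ wires are inputs and the last is the output. Call a partial assignment $p$ \emph{forbidden} if it assigns exactly the wires of one gate and contradicts that gate, or if it assigns only the output and sets it to $0$. There are at most $4S+1$ forbidden assignments. A vector $y\in\{0,1\}^S$ is an accepting computation exactly when it extends none of them.

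Suppose that an accepting $y^\star$ exists. Let $\mathrm{dis}(p)$ be the number of wires on which $p$ disagrees with $y^\star$. For forbidden $p$ we have $\mathrm{dis}(p)\in\{1,2,3\}$.

\emph{The game.} There is one state, and $a,b\in\{0,1\}$. There are three kinds of steps, with the following rewards:
\[
\mathsf{claim}(i):\ \tfrac12\ind{a=y_i^\star},\qquad
\mathsf{quote}(i,u):\ \tfrac b2\ind{u\ne y_i^\star},\qquad
\mathsf{accuse}(p):\ \tfrac b2\big(\mathrm{dis}(p)-1\big).
\]
An episode first runs $\mathsf{claim}(i)$, $\mathsf{quote}(i,0)$, $\mathsf{quote}(i,1)$ for $i=1,\dots,S$. It then runs a second copy of every quote step, and finally $\mathsf{accuse}(p)$ for every forbidden $p$. So $H\le9S+1$. All rewards lie in $[0,1]$, and claiming $y^\star$ shows that $V_1^\star\ge S/2$.

\emph{The opponent.} Let $y$ be the vector of the agent's claims. Let $i_0$ be the first wire whose claimed value differs from its true value on the input $y_1,\dots,y_n$, with $i_0=\infty$ if there is none. We define a forbidden restriction $p$ of $y$ as follows. If $i_0<\infty$, take the wires of the gate that computes $i_0$. If $i_0=\infty$ and $y_S=0$, take the output wire. Otherwise $y$ is accepting and there is no $p$. The opponent plays $b=1$ exactly at these steps:
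\begin{itemize}
\item the first copy of $\mathsf{quote}(i,y_i)$, for each $i>i_0$;
\item the second copy of $\mathsf{quote}(i,y_i)$, for each $i\le i_0$ that $p$ does not assign;
\item $\mathsf{accuse}(p)$, if $p$ exists.
\end{itemize}
The input bits and $i_0$ determine $y_i$ for all $i\le i_0$. So the opponent only has to remember these and the latest claim, and $N=2^{n+1}(S+1)$ states suffice.

\emph{The reduction.} Each wire with $y_i\ne y_i^\star$ loses $1/2$ at its claim and regains $1/2$ exactly once, in a quote or in the accusation. An accusation subtracts a further $1/2$. Hence
\[
v=\tfrac S2-\tfrac12\ind{y\text{ is not accepting}}.
\]
Neither $v$ nor the opponent's actions depend on $y^\star$. Given any circuit, we can therefore simulate the agent for $K$ episodes, stopping it if it exceeds its time bound. We answer ``satisfiable'' if it ever claims an accepting computation.

This answer is never wrong. If the circuit is satisfiable, the regret is at least half the expected number of non-accepting episodes. So $\regret\le K/4$ implies success with probability at least $1/2$. This bound holds for some $K=\poly(S)$ in case (a), and for some $K=2^{o(n)}\poly(S)$ in case (b). The simulation takes time $\poly(S,K)$.
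\end{proof}

A blind opponent cannot quote the agent, so in the next game it quotes itself. The agent attaches a short tag to each block of a ciphertext. A wrong tag costs one point, which is refunded when the opponent repeats the block. Against correct tags, these refunds force the opponent either to be consistent with decryption or to lose a point.

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Let $g=\lceil\sqrt{n+1}\rceil$. Pad vectors in $\Zq^{n+1}$ with zeros and split them into $g$ blocks of length $g$, writing $u^{(i)}$ for block $i$ of $u$. Let $A$ be an LWE matrix and $y=(-\mathbf s,1)$, so that $\langle y,A_j\rangle=e_j$. Let $f=(0,\dots,0,\lfloor q/2\rfloor)\in\Zq^{n+1}$. For $u\in\Zq^g$ and $t\in\Zq$, put
\[
F_i(u,t)=\ind{\langle y^{(i)},u\rangle\ne t}.
\]

\emph{The game.} The state holds tags $t_1,\dots,t_g\in\Zq$, one block and two bits. The action sets are $\A=\Zq$ and $\B=\Zq^g$. When a bit is required, the zero action means $0$ and any other action means $1$. Each step has a score in $\{-1,0,1\}$, which is $0$ unless stated below, and its reward is $(1+\text{score})/2$. An episode has four stages.
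\begin{enumerate}
\item For each $i\in[g]$, the opponent names a block $u$, which is stored. In the next step the agent names $a$. The score is $-F_i(u,a)$, and $t_i\gets a$.
\item Simultaneously, the agent names a bit $\hat\eta$ and the opponent names a bit $\eta$, which is stored. The score is $\ind{\hat\eta=\eta}$.
\item For each $j\in[J]$, the opponent names a bit $\varepsilon_j$, which is stored for this round. Then for each $i\in[g]$, the opponent names $u$ and the agent simultaneously names $a$. The score is $F_i(u,t_i)-F_i(u-\varepsilon_jA_j^{(i)},a)$, and $t_i\gets a$.
\item For each $i\in[g]$, there is a step with score $F_i(\eta f^{(i)},t_i)$.
\end{enumerate}
The transitions do not depend on $A$ or $y$. We have $H=\poly(n)$ and $d=4q^{3g+1}=2^{O(\sqrt n\log n)}$.

\emph{The value.} By Markov's inequality, $\sum_j|e_j|<q/8$ with probability $1-o(1)$. Assume this, and consider the following Markov policy. In stage 1 it plays $a=\langle y^{(i)},u\rangle$. In stage 2 it guesses $0$ if $\sum_it_i$ is within $q/4$ of $0$ modulo $q$, and $1$ otherwise. In stage 3 it plays $a=t_i-\varepsilon_j\langle y^{(i)},A_j^{(i)}\rangle$.

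Against any opponent, all scores in stages 1 and 3 are zero, and the others are nonnegative. If all scores in stage 4 vanish, the final tags sum to $\eta\lfloor q/2\rfloor$. The tags in stage 2 then summed to $\eta\lfloor q/2\rfloor+\sum_j\varepsilon_je_j$, so the guess was correct. The total score is thus always at least $1$, and $V_1^\star\ge(H+1)/2$.

\emph{The opponent.} It draws $\eta\in\{0,1\}$ and $\varepsilon\in\{0,1\}^J$ uniformly and forms the ciphertext $c=A\varepsilon+\eta f$. It names the blocks of $c$ in stage 1 and $\eta$ in stage 2. In round $j$ of stage 3 it names $\varepsilon_j$ and the blocks of $c-\sum_{j'<j}\varepsilon_{j'}A_{j'}$. Its other actions are zero. This opponent is blind.

For each $i$, every term $-F_i(u,a)$ is cancelled by the next positive $F_i$ term. Indeed, the tag is then still $a$, and the block in that term is again $u$. So whatever the agent does,
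\[
v=\tfrac12\big(H+\ind{\hat\eta=\eta}\big).
\]

\emph{The reduction.} Suppose the stated algorithm exists, and choose $K=\poly(d,H)$ so that $\regret\le K/8$. Given only a matrix $A$, simulate $K$ episodes using the last formula. Accept if the agent guesses correctly in a uniformly chosen episode. With the agent stopped at its time bound, this takes time $2^{O(\sqrt n\log n)}$.

If $A$ is an LWE matrix with $\sum_j|e_j|<q/8$, the regret is at least half the expected number of wrong guesses. So we accept with probability at least $3/4-o(1)$. If $A$ is uniform, Lemma~\ref{lem:lhl} shows that $(A,c,\eta)$ is within $o(1)$ of uniform. When it guesses, the agent's view is a function of $A$, $c$ and independent randomness. So we accept with probability at most $1/2+o(1)$. This contradicts the assumption.
\end{proof}

\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

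Fix a run and condition on everything before it. The lemmas of this appendix hold against an arbitrary opponent. If $\hat N\ge K$, then $\rho\ge1$ and $L=0$, so there are no insertions and no restart. Every guess therefore satisfies $\hat N<2K$.

\paragraph{Good event.}
Let $\bar n=(L+1)(1+2ML)$. Let $\cV$ be the class of functions
\[
x\mapsto\clip_{2\beta}\Big[\val\Big(\norm{U\phi(x,a,b)}+\min_{i\in[\bar n]}\big\{\phi(x,a,b)^\top w_i+\norm{W\phi(x,a,b)+y_i}\big\}\Big)_{a,b}\Big].
\]
Here $U\in\R^{d\times d}$ and $W\in\R^{(d+1)\times d}$ have operator norms at most $\beta_p$ and $\beta$, respectively. The vectors $w_i\in\R^d$ and $y_i\in\R^{d+1}$ satisfy $\norm{w_i}\le3\beta K$ and $\norm{y_i}\le\beta$. For an episode $k$ in epoch $e$, let $G_k$ be the event that
\[
\norm{\theta-\hat\theta}_{\Lambda^{k_e}}\le\beta
\qquad\text{and}\qquad
\norm{(\psi_h-\hat\psi_h)V}_{\Lambda_h^{k_e}}\le\beta_p\quad\text{for all }h\in[H],\ V\in\cV.
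\]
This event is determined before episode $k$ begins.

\begin{lemma}[Good event]\label{lem:good}
Every function $V_{h+1}^\ell(\cdot,c)$ with $c\in\cC_h^{\le\ell}$ belongs to $\cV$. With probability at least $1-1/K$, the event $G_k$ holds for all episodes of the run.
\end{lemma}

The proof is in Appendix~\ref{app:good}. Write $\Delta=\theta-\hat\theta$. On $G_k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:conf}
|s^\top\Delta|\le\beta\norm{s}_e,\qquad
|\phi^\top(\hat\psi_h-\psi_h)V|\le\omega_h(\phi)\quad\text{for }V\in\cV.
\end{equation}

\paragraph{Optimism and its cost.}
The value at a prefix bounds the future reward together with the estimation error already accumulated along that prefix.

\begin{lemma}[Optimism]\label{lem:optimism}
On $G_k$, for all $\ell$, $h\in[H]$, $x\in\X$ and $\sigma\in\cS_{h-1}$,
\[
V_h^\star(x)+\sigma^\top\Delta\le V_h^\ell(x,\sigma)\le\val Q_h^\ell(x,\sigma,\cdot,\cdot).
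\]
\end{lemma}

\begin{proof}
The first inequality holds at step $H+1$ by \eqref{eq:conf}. Suppose it holds at step $h+1$ for all levels. For each pair $(i,c)$ in the minimum of \eqref{eq:backup},
\begin{align*}
\phi^\top w_h^{i,c}+\omega_h(\phi)&\ge\phi^\top\psi_hV_{h+1}^i(\cdot,c)\ge\phi^\top\psi_hV_{h+1}^\star+c^\top\Delta,\\
\beta\norm{\sigma+[\phi]_h-c}_e&\ge\sigma^\top\Delta+\phi^\top(\theta_h-\hat\theta_h)-c^\top\Delta.
\end{align*}
Adding these to $\phi^\top\hat\theta_h$ gives $Q_h^\ell(x,\sigma,a,b)\ge Q_h^\star(x,a,b)+\sigma^\top\Delta$. Hence $\val Q_h^\ell(x,\sigma,\cdot,\cdot)\ge V_h^\star(x)+\sigma^\top\Delta$. The right-hand side lies in $[-\beta/2,H+\beta/2]\subset[-2\beta,2\beta]$. So clipping cannot raise $\val Q_h^\ell$, and cannot take it below the right-hand side.
\end{proof}

Let $\E_k$ denote expectation given everything before episode $k$.

\begin{lemma}[Cost of optimism]\label{lem:episode}
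On $G_k$,
\[
V_1^\star(x_1)-\E_kv^k\le\E_k\Big[4\beta\norm{s_H^k}_e+2\sum_h\omega_h(\phi_h^k)+2\beta H\rho+9\beta Z^k\Big].
\]
\end{lemma}

\begin{proof}
All caches below are those at the start of the episode. Let $(\ell_h,\sigma_h)$ be the value of $(\ell,\sigma)$ at the end of step $h$, with $(\ell_0,\sigma_0)=(L,0)$. Let $\sigma_h^-=\sigma_{h-1}+[\phi_h]_h$ be the value of $\sigma$ before a possible switch. Put $\delta_h=\norm{s_h-c}_e$ if the agent switches to $c$ at step $h$, and $\delta_h=0$ otherwise. Let $D=\sum_h\delta_h$. The difference between $\sigma$ and the true prefix changes only at switches, so
\[
\norm{\sigma_h-s_h}_e\le D,\qquad\norm{\sigma_h^--s_h}_e\le D.
\]

Define $Y_h=V_h^{\ell_{h-1}}(x_h,\sigma_{h-1})$ and $g_h=\dist(s_h,\cC_h^{\le\ell_{h-1}})$. The agent plays a maximin strategy, and $b_h$ is conditionally independent of $a_h$. Lemma~\ref{lem:optimism} therefore gives
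\[
\E_kY_h\le\E_kQ_h^{\ell_{h-1}}(x_h,\sigma_{h-1},a_h,b_h).
\]
In \eqref{eq:backup}, take $i=\ell_{h-1}$ and the prefix $c$ that attains $g_h$. Then $\norm{\sigma_h^--c}_e\le g_h+D$. By \eqref{eq:conf} and the Lipschitz property,
\[
Q_h^{\ell_{h-1}}(x_h,\sigma_{h-1},a_h,b_h)
\le\phi_h^\top\hat\theta_h+2\omega_h(\phi_h)+\phi_h^\top\psi_hV_{h+1}^{\ell_{h-1}}(\cdot,\sigma_h^-)+2\beta(g_h+D).
\]
Since $\ell_h\le\ell_{h-1}$, monotonicity in the level and the Lipschitz property give $V_{h+1}^{\ell_{h-1}}(x_{h+1},\sigma_h^-)\le Y_{h+1}+2\beta D$. Hence
\[
\E_k[Y_h-Y_{h+1}]\le\E_k\big[\phi_h^\top\hat\theta_h+2\omega_h(\phi_h)+2\beta g_h+4\beta D\big].
\]
We sum over $h$ and use
\[
Y_1\ge V_1^\star(x_1),\quad
Y_{H+1}\le\beta\norm{s_H}_e+\beta D,\quad
g_H=\norm{s_H}_e,\quad
s_H^\top\hat\theta\le s_H^\top\theta+\beta\norm{s_H}_e.
\]
This yields
\begin{equation}\label{eq:episode}
V_1^\star(x_1)-\E_kv^k\le\E_k\Big[4\beta\norm{s_H}_e+2\sum_h\omega_h(\phi_h)+2\beta\sum_{h<H}g_h+5\beta HD\Big].
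\end{equation}

Let $z_h=\rho_{j-1}$ if step $h$ has an insertion at level $j$, and $z_h=0$ otherwise, so that $Z^k=\sum_hz_h$. Fix $h<H$. If there is an insertion, then $g_h\le z_h$ by the minimality of $j$. Otherwise $g_h\le\rho_{\ell_{h-1}}$. For level $0$, both statements use $\norm{s_h}_e\le\rho_0$. The level differs from $L$ only after a switch, so in all cases
\[
g_h\le z_h+\rho+\sum_t\xi_tz_t.
\]
Since $\xi_t$ is independent of $z_t$ and has mean $1/H$, we get $\E_k\sum_{h<H}g_h\le H\rho+2\E_kZ^k$.

Given an insertion at level $j$, the switching probability makes the conditional mean of $\delta_h$ at most $\rho_j/H\le z_h/H$. So $H\,\E_kD\le\E_kZ^k$. Substituting both bounds into \eqref{eq:episode} proves the lemma.
\end{proof}

\paragraph{Epoch schedule.}

\begin{lemma}\label{lem:potential}
The bounds \eqref{eq:potential} hold in every run.
\end{lemma}

\begin{proof}
For $k$ in epoch $e$, Lemma~\ref{lem:ridge}(c) gives $(\Lambda^{k_e})^{-1}\preceq2(\Lambda^k)^{-1}$, and likewise for $\Lambda_h$. Lemma~\ref{lem:ridge}(b) then bounds both sums by $4dH\log(K+1)=\Gamma$. Each epoch after the first doubles one of the $H+1$ determinants. By the same lemma there are at most $1+2dH\log_2(K+1)\le\Gamma$ epochs.
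\end{proof}

\paragraph{Regret bound.}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An episode increases $Z$ by at most $H\le KH\rho$. So every run ends with $Z\le801KH\rho$, whatever the opponent does. Whether episode $k$ belongs to the run is decided before it starts, so we may sum Lemma~\ref{lem:episode} over the run. Failure of the good event contributes at most $H$. By \eqref{eq:potential} and the Cauchy--Schwarz inequality, the expected regret of the run is at most
\[
H+4\beta\sqrt{K\Gamma}+2\beta_p\sqrt{HK\Gamma}+(2+9\cdot801)\beta KH\rho\le B(\hat N),
\]
where, for a universal constant $C'$,
\[
B(\hat N)=C'\big(d^2H^{5/2}\hat N^{1/2}+d^{7/4}H^{13/4}\hat N^{3/4}\big)\sqrt K\log^{5/2}(2dHK).
\]

Let $i^\star=\lceil\log_2N\rceil$. By Lemma~\ref{lem:count} and Markov's inequality, a run with guess at least $2^{i^\star}$ triggers a restart with conditional probability at most $1/4$. Hence
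\[
\regret\le\sum_{i\le i^\star}B(2^i)+\sum_{i>i^\star}4^{-(i-i^\star)}B(2^i)=O(B(N)).
\]

Each episode computes at most $H\bar n$ regression vectors, where $\bar n=O(d\hat N\log^2K)$ and $\hat N<2K$. Each vector needs at most $K$ evaluations of a value function. Each evaluation forms an $|\A|\times|\B|$ matrix from the stored vectors and solves one linear program. The algorithm is therefore efficient.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stat}}

Use the same epochs and estimates with $\hat N=1$, and no caches or restarts. Let $\Theta$ be the set of $\tilde\theta$ such that $\norm{\tilde\theta-\hat\theta}_{\Lambda^{k_e}}\le\beta$, $\norm{\tilde\theta_h}\le\sqrt d$, and all rewards $\phi(x,a,b)^\top\tilde\theta_h$ lie in $[0,1]$. For $\tilde\theta\in\Theta$ define
\[
\tilde V_{H+1}=0,\qquad
\tilde Q_h=\phi^\top(\tilde\theta_h+\hat\psi_h\tilde V_{h+1})+\omega_h(\phi),\qquad
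\tilde V_h=\clip_{2\beta}[\val\tilde Q_h].
\]
The algorithm chooses $\tilde\theta\in\Theta$ to maximize $\tilde V_1(x_1)$ and plays maximin strategies of $\tilde Q_h$. If $\Theta$ is empty it plays arbitrarily.

Each $\tilde V_h$ lies in $\cV$, with $W=0$ and $y_i=0$. So on $G_k$ we have $\theta\in\Theta$ and
\[
0\le\tilde Q_h-\phi^\top(\tilde\theta_h+\psi_h\tilde V_{h+1})\le2\omega_h(\phi).
\]
By backward induction $\tilde Q_h\ge0$, so $\tilde V_h\le\val\tilde Q_h$. The same induction shows that the choice $\tilde\theta=\theta$ gives $\tilde V_h\ge V_h^\star$. Telescoping for the maximizing $\tilde\theta$,
\[
V_1^\star(x_1)\le\tilde V_1(x_1)
\le\E_k\Big[s_H^\top\tilde\theta+2\sum_h\omega_h(\phi_h)\Big]
\le\E_k\Big[v^k+2\beta\norm{s_H}_e+2\sum_h\omega_h(\phi_h)\Big].
\]
By \eqref{eq:potential} and Lemma~\ref{lem:good}, $\regret\le H+2\beta\sqrt{K\Gamma}+2\beta_p\sqrt{HK\Gamma}=\tilde O(d^2H^{5/2}\sqrt K)$. \qed

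\subsection{Proof of the Good Event}\label{app:good}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
\emph{Membership.} For $h=H$ the only cached prefix is $0$, and $V_{H+1}^\ell(\cdot,0)=0\in\cV$. It remains to show that $V_h^\ell(\cdot,\sigma)\in\cV$ for $h\le H$ and $\sigma\in\cS_{h-1}$.

The minimum in \eqref{eq:backup} has at most $\bar n$ terms, and we may repeat terms. Take $U=\beta_p(\Lambda_h^{k_e})^{-1/2}$. Absorb $\hat\theta_h$ into each $w_h^{i,c}$; the sum has norm at most $K\sqrt H+2\beta K\le3\beta K$.

The distance term equals $\norm{W_0\phi+y_c}$, where
\[
W_0\phi=\beta(\Lambda^{k_e})^{-1/2}[\phi]_h,\qquad y_c=\beta(\Lambda^{k_e})^{-1/2}(\sigma-c).
\]
Both $W_0$ and $y_c$ have norm at most $\beta$. Let $O\in\R^{dH\times d}$ have orthonormal columns whose span contains the range of $W_0$. Then
\[
\norm{W_0\phi+y_c}^2=\norm{O^\top W_0\phi+O^\top y_c}^2+\norm{(I-OO^\top)y_c}^2.
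\]
This has the required form in dimension $d+1$, with the same $W$ for every $c$.

\emph{Concentration.} The class $\cV$ has $O(d^2+d\bar n)=O(d^2\hat N\log^2K)$ real parameters. The operations $\min$, $\val$ and $\clip$ are $1$-Lipschitz in the supremum norm. So changing every parameter by at most $\epsilon$ changes the function by $O(d\epsilon)$. Put $\iota=\log(2dHK)$ and recall that $\hat N<2K$. A grid on the parameters gives a $1/(2K)$-cover of $\cV$ whose size has logarithm
\[
O\big(d^2\hat N\iota^2(\iota+\log C)\big).
\]
Apply Lemma~\ref{lem:dynamics} with $R=2\beta$ and $\delta=1/(2K)$. It bounds the transition error by $O(\beta d\sqrt{\hat N}\,\iota\sqrt{\iota+\log C})$, which is at most $\beta_p$ when $C$ is large enough.

For the rewards, apply Lemma~\ref{lem:ridge}(a) with $R=H$, $\lambda=4H$ and $\delta=1/(2K)$. Since $\norm\theta\le\sqrt{dH}$, the error is at most
\[
H\sqrt{dH\log(K+1)+2\log(2K)}+2H\sqrt d\le\beta.
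\]
A union bound finishes the proof.
\end{proof}

\section{Technical Tools}\label{app:tools}

\begin{lemma}[{\citealp[Theorem~2 and Lemmas~10--12]{abbasi}}]\label{lem:ridge}
Let $z_1,\dots,z_K\in\R^D$ be chosen adaptively with $\norm{z_k}^2\le\lambda$, and let $\Lambda_k=\lambda I+\sum_{\tau<k}z_\tau z_\tau^\top$.
\begin{enumerate}
\item[(a)] Suppose $v_k-z_k^\top\theta$ is bounded by $R$ in absolute value and has mean zero given $z_k$ and the past. With probability at least $1-\delta$, for all $k\le K$,
\[
\Big\lVert\theta-\Lambda_k^{-1}\sum_{\tau<k}z_\tau v_\tau\Big\rVert_{\Lambda_k}
\le R\sqrt{D\log(K+1)+2\log(1/\delta)}+\sqrt\lambda\norm\theta.
\]
\item[(b)] $\sum_k\norm{z_k}_{\Lambda_k^{-1}}^2\le2D\log(K+1)$, and $\det\Lambda_k\le(K+1)^D\det\Lambda_1$.
\item[(c)] If $0\prec\Lambda\preceq\Lambda'$ and $\det\Lambda'\le2\det\Lambda$, then $\Lambda^{-1}\preceq2(\Lambda')^{-1}$.
\end{enumerate}
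\end{lemma}

The next statement is the uniform dynamics bound in Appendix~D of \citet{cassel}, which follows \citet{jin}. We apply it with the pair $(a,b)$ as the action.

\begin{lemma}\label{lem:dynamics}
Let $\cV$ be a fixed class of functions $\X\to[-R,R]$, $R\ge1$, with a $1/(2K)$-cover of size $\mathcal N$ in the supremum norm. Let $\hat\psi_h^kV=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau V(x_{h+1}^\tau)$, where actions are chosen adaptively. With probability at least $1-\delta$, for all $k\le K$, $h\in[H]$ and $V\in\cV$,
\[
\norm{(\psi_h-\hat\psi_h^k)V}_{\Lambda_h^k}\le4R\sqrt{d\log(K+1)+2\log(H^2\mathcal N/\delta)}.
\]
\end{lemma}

\begin{lemma}[Barycentric spanner; \citealp{awerbuch}]\label{lem:spanner}
Every finite set in $\R^d$ has a subset of at most $d$ vectors such that each element of the set is a linear combination of them with coefficients in $[-1,1]$.
\end{lemma}

\begin{lemma}[Leftover hash lemma; see \citealp{regev}]\label{lem:lhl}
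Let $q$ be prime, and let $A\in\Zq^{(n+1)\times J}$ and $\varepsilon\in\{0,1\}^J$ be independent and uniform. Then $(A,A\varepsilon)$ is within total variation distance $\sqrt{q^{n+1}/2^J}$ of uniform.
\end{lemma}

\end{document}
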